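# A Simpler Analysis of Fine-tuning with Linear Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning is the usual way of adapting a pretrained model to a small dataset, and linear teachers offer a setting where its outcome can be computed. Shachaf, Brutzkus and Globerson determined the predictor that a balanced deep linear network learns in this setting, at every depth and in the infinite-depth limit. Here we give a short, self-contained proof of this theorem. The Gram matrix of the first layer is the outer product of a rescaled copy of the predictor with itself, and projecting this identity onto the null space of the data reduces the problem to one scalar equation. The proof uses neither singular vectors of the layers nor a differential equation for the predictor, and it shows that both limits in the theorem exist. We also give short proofs of the risk bounds of the same paper for linear regression and shallow ReLU networks.

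## 1 Introduction

A fine-tuned model usually has many more parameters than target samples, so many predictors fit its training set. Which one is learned depends on the pretrained weights, the optimizer and the architecture. Shachaf, Brutzkus and Globerson [1] studied this dependence for linear source and target tasks. Their central result on inductive bias, Theorem 5.2 in [1], says that a deep linear network learns the target on the span of the data and keeps a *rescaled* copy of the source on the orthogonal complement. It also identifies the scale. We refer to this result as the main theorem.

In this paper we show that the main theorem follows from a few lines of matrix algebra. Write the predictor of a depth $L$ network as $\beta=\|w\|^{L-1}w$. Balancedness forces the first layer to satisfy $W_1W_1^\top=ww^\top$. Training does not move $W_1$ in directions orthogonal to the data, so it cannot move $w$ in those directions either. The only remaining unknown is $\|w\|$, and Pythagoras' theorem determines it.

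We also treat the two other principal results of [1]. For linear regression, a one-line identity replaces the Davis–Kahan theorem. For ReLU networks, a single lemma on gradient descent covers both training phases and replaces the imported convergence and generalization theorems. The three proofs are independent. The proof of the main theorem is contained in Appendix B.

## 2 Related work

The proof of the main theorem in [1] takes a singular value decomposition of each layer, aligns the singular vectors of adjacent layers, and rewrites the dynamics in these coordinates. It then proves that the right singular vector of the first layer is constant, and treats a degenerate case separately by appeal to [2]. The existence of the limits in time and depth is taken for granted.

A second approach is through mirror flow. One derives the differential equation of [3] for the predictor, inverts its preconditioner, and finds a potential and a change of time that turn the inverse into a Hessian. This was done for two layers in [4], and for deep networks with square layers in [5, Theorem B.10], assuming that the predictor never vanishes and converges to an interpolator. The work closest to ours is [6]. For $L=2$, and under a condition that keeps the trajectory away from the origin, its Corollary 3.8 proves convergence and obtains the invariant of our Lemma 5.3 by this method.

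Our ingredients are known. Conservation of balancedness appears in [3, 7], and conservation of the first layer off the span of the data is used in [1, 2]. The two laws are combined for two-layer networks in [8, 9]. The identity $(W_1W_1^\top)^L=\beta\beta^\top$ comes from [3], and both [3] and [6] use it as an intermediate step toward the differential equation. Our observation is that one can stop at this step, because projecting the root of the identity already gives the invariant. The differential equation, the inversion, the potential, the change of time and the care needed at the origin all become unnecessary.

For linear regression we keep a step that [1] takes from [10], namely subtracting the empirical covariance on the null space of the data. For ReLU networks, [1] adapts the analyses of [11, 12]. We borrow the count of neurons that can change sign from [11] and the use of distance from initialization from [12]. Comparing a network with its linearization is also standard, see e.g. [13, 14].

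## 3 Preliminaries and settings

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The rows of $X\in\mathbb R^{n\times d}$ are target inputs drawn from a distribution $\mathcal D$. The orthogonal projections onto the row space and the null space of $X$ are $P_\parallel$ and $P_\perp$.

The source and target teachers are $\theta_S,\theta_T\in\mathbb R^d$, and $y=X\theta_T$. A linear predictor $\beta$ has training loss and population risk

$$
\mathcal L(\beta)=\tfrac1n\|X\beta-y\|^2,\qquad R(\beta)=\mathbb E_{x\sim\mathcal D}\big[(x^\top\beta-x^\top\theta_T)^2\big].
$$

Fine-tuning starts at $t=0$ from the pretrained weights, and $\beta(t)$ is the predictor at time $t$. Sections 4 and 5 use the three assumptions of [1].

**Assumption 3.1.** The matrix $X$ has rank $n$.

**Assumption 3.2** (Perfect pretraining). $\beta(0)=\theta_S$.

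**Assumption 3.3** (Zero train loss). $\mathcal L(\beta(t))\to0$ as $t\to\infty$.

Since $P_\parallel=X^\top(XX^\top)^{-1}X$, the first and third assumptions give

$$
P_\parallel\beta(t)\to P_\parallel\theta_T. \tag{1}
$$

Theorems in the main text are numbered as in [1].

## 4 Revisiting fine-tuning in linear regression

In this section $\beta$ itself is trained by gradient descent. All updates lie in the row space of $X$, so $P_\perp\beta(t)$ is constant. By (1), the iterates converge to $\gamma=P_\perp\theta_S+P_\parallel\theta_T$, as is well known.

Let $\Sigma$ be the covariance of $\mathcal D$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $P_{\le k}$ project onto its first $k$ eigenvectors, and let $P_{>k}=I-P_{\le k}$. We call $\mathcal D$ subgaussian with constant $K$ if $\|u^\top x\|_{\psi_2}\le K\|u^\top x\|_{L^2}$ for all $u$.

**Theorem 4.2** ([1]). *Suppose that Assumptions 3.1–3.3 hold and that the rows of $X$ are i.i.d., centered and subgaussian with constant $K$. There is $c=c(K)>0$ such that for every $\delta\ge1$, with probability at least $1-e^{-\delta}$, every $k$ with $\lambda_k>0$ satisfies*

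$$
R(\gamma)\le\frac{2g^3}{\lambda_k^2}\|P_{\le k}(\theta_T-\theta_S)\|^2+2g\|P_{>k}(\theta_T-\theta_S)\|^2,
$$

*where*

$$
g=c\lambda_1\max\left\{\sqrt{\frac{\sum_i\lambda_i}{n\lambda_1}},\ \frac{\sum_i\lambda_i}{n\lambda_1},\ \sqrt{\frac\delta n},\ \frac\delta n\right\}.
$$

The idea is that $P_\perp$ annihilates the empirical covariance, and so nearly annihilates $\Sigma$. No eigenvectors of the empirical covariance are needed. The proof appears in Appendix A.

## 5 Revisiting fine-tuning in deep linear networks

We now turn to the main theorem. The predictor is $\beta=W_1W_2\cdots W_L$, where $W_j\in\mathbb R^{d_{j-1}\times d_j}$, $d_0=d$ and $d_L=1$. The hidden widths are arbitrary. Both pretraining and fine-tuning run gradient flow on all layers, each with its own squared loss.

**Definition 5.1.** The weights are *0-balanced* if $W_j^\top W_j=W_{j+1}W_{j+1}^\top$ for $1\le j<L$.

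**Theorem 5.2** (Main theorem, [1]). *Suppose that the weights are 0-balanced before pretraining, that Assumptions 3.1–3.3 hold, and that $\theta_S\ne0$. Then $\beta_L=\lim_{t\to\infty}\beta(t)$ exists, and*

$$
\beta_L=\left(\frac{\|\beta_L\|}{\|\theta_S\|}\right)^{\frac{L-1}{L}}P_\perp\theta_S+P_\parallel\theta_T. \tag{2}
$$

*If the hypotheses hold at every depth for the same $X,\theta_S,\theta_T$, and $P_\parallel\theta_S\ne0$, then*

$$
\lim_{L\to\infty}\beta_L=\frac{\|P_\parallel\theta_T\|}{\|P_\parallel\theta_S\|}P_\perp\theta_S+P_\parallel\theta_T. \tag{3}
$$

The two nonvanishing conditions are implicit in [1], since they only say that the denominators in (2) and (3) are nonzero.

To prove the theorem, let $w(t)$ be the unique vector with

$$
\beta(t)=\|w(t)\|^{L-1}w(t).
$$

Thus $w$ has the direction of $\beta$ and norm $\|\beta\|^{1/L}$. It depends continuously on $\beta$, including at $\beta=0$.

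**Lemma 5.3.** *If the weights are 0-balanced before pretraining, then $P_\perp w(t)$ is constant during fine-tuning.*

For $L=1$ this is the conservation law of Section 4, so depth enters only through the rescaling from $w$ to $\beta$. The lemma leaves one unknown, the ratio $\|w(t)\|/\|w(0)\|$. This ratio solves a monotone scalar equation, from which both limits can be read. Appendix B proves the lemma and the theorem.

## 6 Revisiting fine-tuning in shallow ReLU networks

In this section the model is

$$
f(x,W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{w_r^\top x,0\},
$$

where $w_1,\dots,w_m$ are the rows of $W$. The signs $a_r$ are uniform and fixed, and the initial matrix $W^\circ$ has $\mathcal N(0,\kappa^2)$ entries, all independent. Inputs have unit norm. Labels are given by arbitrary source and target functions with values in $[-1,1]$.

Both phases run gradient descent on half the sum of squared residuals, as in [11, 12]. Pretraining takes any fixed number of steps of size $\eta_S$ on a fixed set $X_S$ of $n_S$ inputs, and ends at $W(0)$. Fine-tuning uses step size $\eta$ and an independent i.i.d. sample $(X,y)$ of size $n$. Set $\tilde y=y-f(X,W(0))$ and

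$$
H^\infty_{ij}=\mathbb E_{u\sim\mathcal N(0,I)}\big[x_i^\top x_j\,\mathbb I\{u^\top x_i\ge0,\ u^\top x_j\ge0\}\big].
$$

Define $H_S^\infty$ in the same way from $X_S$. Here $R$ is the population risk for a loss $\ell:\mathbb R^2\to[0,1]$ that is 1-Lipschitz in its first argument and satisfies $\ell(y,y)=0$.

**Theorem 6.1** ([1]). *Let $\kappa,\lambda_0,\lambda_S,\delta\in(0,1]$, $0<\eta\le1/n$ and $0<\eta_S\le1/n_S$. Suppose that $H_S^\infty\succeq\lambda_SI$ and $m\ge\kappa^{-2}\operatorname{poly}(n,n_S,\lambda_0^{-1},\lambda_S^{-1},\delta^{-1})$. With probability at least $1-\delta$ over the initialization and the sample, the following holds. If $H^\infty\succeq\lambda_0I$, then every iterate with $t\ge\frac2{\eta\lambda_0}\log\|\tilde y\|$ satisfies*

$$
R(W(t))\le2\sqrt{\frac{\tilde y^\top(H^\infty)^{-1}\tilde y}{n}}+\frac8{\sqrt n}+\sqrt{\frac{\log(3n/\delta)}{2n}}. \tag{4}
$$

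Since $\lambda_0\le H_{11}^\infty=1/2$, the last two terms are $O\big(\sqrt{\log(n/(\lambda_0\delta))/n}\big)$, as in [1]. On three points we follow the proof in [1] rather than the printed statement. That proof includes the sample in the probability, and it lets the polynomial depend on $\lambda_S^{-1}$. It also needs $(1-\eta\lambda_0/2)^t\|\tilde y\|=O(1)$, so we read the printed $\log\|\tilde y\|^{-1}$ as $\log\|\tilde y\|$.

The proof, in Appendix C, fixes one ball around $W^\circ$ in which the network is almost linear, and shows that neither training phase leaves it.

## 7 Discussion

The inductive bias of a balanced deep linear network has the same explanation as that of linear regression. In both cases one vector cannot move in the null space of the data, and in the deep case this vector is $\beta/\|\beta\|^{1-1/L}$.

Our proof of the main theorem shares the restrictions of [1] to exact balancedness, gradient flow and a scalar output. With several outputs and end-to-end matrix $B$, the same argument shows that $P_\perp(BB^\top)^{1/L}P_\perp$ is conserved. However, a Gram matrix then determines its factor only up to an orthogonal transformation, which continuity does not fix. It would be interesting to know whether an equally short argument describes the learned model in that case.

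## References

[1] G. Shachaf, A. Brutzkus and A. Globerson. A theoretical analysis of fine-tuning with linear teachers. *NeurIPS*, 2021. arXiv:2107.01641.

[2] C. Yun, S. Krishnan and H. Mobahi. A unifying view on implicit bias in training linear neural networks. *ICLR*, 2021.

[3] S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

[4] S. Azulay, E. Moroshko, M. S. Nacson, B. Woodworth, N. Srebro, A. Globerson and D. Soudry. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. *ICML*, 2021.

[5] D. Kunin, A. Raventós, C. Dominé, F. Chen, D. Klindt, A. Saxe and S. Ganguli. Get rich quick: Exact solutions reveal how unbalanced initializations promote rapid feature learning. *NeurIPS*, 2024. arXiv:2406.06158.

[6] C. Vega, C. Molinari, L. Rosasco and S. Villa. Optimization by reparametrization: Time-warped mirror flows with singular geometry. arXiv:2610.07040, 2026.

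[7] S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

[8] H. Min, S. Tarmoun, R. Vidal and E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*, 2021.

[9] A. Kumar, A. Raghunathan, R. Jones, T. Ma and P. Liang. Fine-tuning can distort pretrained features and underperform out-of-distribution. *ICLR*, 2022.

[10] P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 117(48):30063–30070, 2020.

[11] S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

[12] S. Arora, S. Du, W. Hu, Z. Li and R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*, 2019.

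[13] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[14] S. Oymak, Z. Fabian, M. Li and M. Soltanolkotabi. Generalization guarantees for neural networks via harnessing the low-rank structure of the Jacobian. arXiv:1906.05392, 2019.

[15] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23(1):110–133, 2017.

[16] M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, second edition. MIT Press, 2018.

[17] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

## A Proofs for linear regression

Let $\tilde\Sigma=\frac1nX^\top X$. Like [1], we use the following concentration bound.

**Theorem A.1** ([15, Theorem 9]). *For $X$, $\delta$ and $g$ as in Theorem 4.2, and a suitable $c(K)$, we have $\|\tilde\Sigma-\Sigma\|\le g$ with probability at least $1-e^{-\delta}$.*

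*Proof of Theorem 4.2.* Work on this event, and let $\Delta=\theta_T-\theta_S$. Since $P_\perp\tilde\Sigma=0$,

$$
\|P_\perp\Sigma\|=\|P_\perp(\Sigma-\tilde\Sigma)\|\le g.
$$

We use this twice. First, $\theta_T-\gamma=P_\perp\Delta$, so

$$
R(\gamma)=(P_\perp\Delta)^\top(P_\perp\Sigma)(P_\perp\Delta)\le g\|P_\perp\Delta\|^2.
$$

Second, inverting $\Sigma$ on its first $k$ eigenvectors gives $P_{\le k}\Delta=\Sigma v$ with $\|v\|\le\|P_{\le k}\Delta\|/\lambda_k$. Hence

$$
\|P_\perp\Delta\|\le\|P_\perp\Sigma v\|+\|P_{>k}\Delta\|\le\frac g{\lambda_k}\|P_{\le k}\Delta\|+\|P_{>k}\Delta\|.
$$

Combining the two bounds with $(a+b)^2\le2a^2+2b^2$ proves the theorem. ∎

## B Proofs for deep linear networks

This appendix proves the main theorem from the definition of gradient flow.

### B.1 Proof of Lemma 5.3: The conserved vector

Let $z$ be the gradient of the current training loss with respect to $\beta$. In either training phase,

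$$
\dot W_j=-(W_1\cdots W_{j-1})^\top z\,(W_{j+1}\cdots W_L)^\top, \tag{5}
$$

where empty products are identities. Thus $W_j^\top\dot W_j=\dot W_{j+1}W_{j+1}^\top$. Adding the transpose shows that $W_j^\top W_j-W_{j+1}W_{j+1}^\top$ is constant, so the weights stay 0-balanced.

Balancedness gives, for every $k\ge1$,

$$
W_j(W_{j+1}W_{j+1}^\top)^kW_j^\top=W_j(W_j^\top W_j)^kW_j^\top=(W_jW_j^\top)^{k+1}.
$$

Applying this to $\beta\beta^\top=W_1\cdots W_LW_L^\top\cdots W_1^\top$ from the inside out yields $\beta\beta^\top=(W_1W_1^\top)^L$. By the definition of $w$, also $\beta\beta^\top=(ww^\top)^L$. Positive semidefinite $L$-th roots are unique, so $ww^\top=W_1W_1^\top$. Therefore

$$
(P_\perp w)(P_\perp w)^\top=(P_\perp W_1)(P_\perp W_1)^\top. \tag{6}
$$

During fine-tuning $z=\frac2nX^\top(X\beta-y)$, so (5) gives $P_\perp\dot W_1=0$. The right side of (6) is thus constant, and $P_\perp w(t)=\pm P_\perp w(0)$ for each $t$. A continuous function on an interval that takes at most two values is constant. ∎

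### B.2 Proof of Theorem 5.2: The two limits

Let $s(t)=\|w(t)\|/\|w(0)\|$ and $q=\|P_\perp\theta_S\|/\|\theta_S\|$. Lemma 5.3 gives $\|w(t)\|\ge\|P_\perp w(0)\|=q\|w(0)\|$, so $s(t)\ge q$. Together with $\beta=\|w\|^{L-1}w$ and $\beta(0)=\theta_S$, it also gives

$$
\|\beta(t)\|=s(t)^L\|\theta_S\|,\qquad P_\perp\beta(t)=s(t)^{L-1}P_\perp\theta_S. \tag{7}
$$

By Pythagoras' theorem,

$$
\|P_\parallel\beta(t)\|=s(t)^{L-1}h(s(t)),\qquad\text{where } h(s)=\|\theta_S\|\sqrt{s^2-q^2}.
$$

**The limit in $t$.** The map $s\mapsto s^{L-1}h(s)$ is an increasing homeomorphism from $[q,\infty)$ onto $[0,\infty)$. By (1), $s(t)$ therefore converges to the unique $s_L\ge q$ with

$$
s_L^{L-1}h(s_L)=\|P_\parallel\theta_T\|. \tag{8}
$$

Now (1) and (7) show that $\beta(t)$ converges to $\beta_L=s_L^{L-1}P_\perp\theta_S+P_\parallel\theta_T$, and that $s_L^L=\|\beta_L\|/\|\theta_S\|$. This is (2).

**The limit in $L$.** Here $q<1$, the function $h$ does not depend on $L$, and $h(1)=\|P_\parallel\theta_S\|>0$. If $P_\parallel\theta_T=0$, then $s_L=q$ and $s_L^{L-1}\to0$, as (3) requires.

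Otherwise the right side of (8) is a positive constant. As $L\to\infty$, the quantity $s^{L-1}h(s)$ tends to $0$ for each fixed $s\in[q,1)$, and to $\infty$ for each fixed $s>1$. Monotonicity in $s$ forces $s_L\to1$. Hence

$$
s_L^{L-1}=\frac{\|P_\parallel\theta_T\|}{h(s_L)}\longrightarrow\frac{\|P_\parallel\theta_T\|}{\|P_\parallel\theta_S\|},
$$

which gives (3). ∎

## C Proofs for shallow ReLU networks

We first control the network on a ball, then analyze gradient descent inside the ball, and finally apply the following standard bound for linear classes. We write $\hat R$ for the empirical average of $\ell$.

**Theorem C.1** ([16, Theorem 3.3] with [17, Lemmas 26.9 and 26.10]). *Fix a function $f_0$, a map $\phi$ into the unit ball of a Euclidean space, $k>0$ and $\delta'\in(0,1)$. With probability at least $1-\delta'$ over an i.i.d. sample of size $n$, every $F=f_0+\langle\phi(\cdot),V\rangle$ with $V$ of Euclidean norm at most $k$ satisfies*

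$$
R(F)\le\hat R(F)+\frac{2k}{\sqrt n}+\sqrt{\frac{\log(1/\delta')}{2n}}.
$$

### C.1 The network on a ball

Define $\|W\|_{\rm row}=\sqrt m\max_r\|w_r\|$. This norm dominates $\|W\|_F$, and $f(x,\cdot)$ is 1-Lipschitz with respect to it. For $D\ge1$, let

$$
\mathcal B=\{W:\|W-W^\circ\|_{\rm row}\le D\}.
$$

Let $\phi_W(x)$ be the gradient used by gradient descent, that is, the matrix with rows $a_r\mathbb I\{w_r^\top x\ge0\}x/\sqrt m$. Then $\|\phi_W(x)\|_{\rm row}\le1$. Integrating each neuron along a segment gives

$$
f(x,V)-f(x,U)=\int_0^1\langle\phi_{U+\tau(V-U)}(x),V-U\rangle\,d\tau. \tag{9}
$$

Call neuron $r$ *unstable* at $x$ if $|x^\top w_r^\circ|\le D/\sqrt m$, and let $p(x)$ be the fraction of such neurons. The other rows of $\phi_W(x)$ are constant on $\mathcal B$. For a set $X$ of $n$ inputs, define

$$
G(U,V)_{ij}=\langle\phi_U(x_i),\phi_V(x_j)\rangle,\qquad \xi(X)=\sup_{U,V\in\mathcal B}\|G(U,V)-H^\infty\|.
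$$

**Lemma C.2.** *For fixed $x$ and $X$, expectations over the initialization satisfy $\mathbb E\,p(x)\le D/(\kappa\sqrt m)$ and $\mathbb E\,\xi(X)\le3n^2D/(\kappa\sqrt m)$.*

*Proof.* The density of $x^\top w_r^\circ$ is at most $1/(2\kappa)$, which gives the first bound. For $U,V\in\mathcal B$, the entry $G(U,V)_{ij}$ differs from $G(W^\circ,W^\circ)_{ij}$ by at most $p(x_i)+p(x_j)$. The latter entry is an average of $m$ i.i.d. variables in $[-1,1]$ with mean $H_{ij}^\infty$, so its mean absolute deviation is at most $1/\sqrt m\le D/(\kappa\sqrt m)$. Summing over the $n^2$ entries gives the second bound. ∎

### C.2 Gradient descent inside the ball

**Lemma C.3.** *Run gradient descent on $n$ samples $(X,y)$ from any $W_0$, with $0<\eta\le1/n$. Write $\rho_t=f(X,W_t)-y$, $H=H^\infty$ and $\xi=\xi(X)$. Suppose that $H\succeq\lambda I$ with $\lambda>0$, and that $\xi\le\lambda/2$. Set $M=2\|\rho_0\|/\lambda$, and suppose that $\|W_0-W^\circ\|_{\rm row}+\sqrt nM\le D$. Then for all $t$:*

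(a) $\|\rho_t\|\le(1-\eta\lambda/2)^t\|\rho_0\|$.

(b) $\|W_t-W_0\|_{\rm row}\le\sqrt nM$.

(c) $\|W_t-W_0\|_F\le\|H^{-1/2}\rho_0\|+2M\sqrt\xi$.

*Proof.* Since $\operatorname{tr}H=n/2$, the matrix $A=I-\eta H$ satisfies $0\preceq A\preceq(1-\eta\lambda)I$. The update is

$$
W_{k+1}-W_k=-\eta\sum_i(\rho_k)_i\,\phi_{W_k}(x_i),
$$

and its row norm is at most $\eta\sqrt n\|\rho_k\|$.

Suppose that (a) holds up to time $t$. Then $\eta\sum_{k\le t}\|\rho_k\|\le M$. Hence (b) holds up to time $t+1$, and $W_0,\dots,W_{t+1}$ lie in the convex set $\mathcal B$. By (9), $\rho_{t+1}-\rho_t$ is an average of the vectors $-\eta G(U,W_t)\rho_t$ over points $U\in\mathcal B$. Thus

$$
\rho_{t+1}=A\rho_t+\eta e_t,\qquad\|e_t\|\le\xi\|\rho_t\|. \tag{10}
$$

This gives (a) at time $t+1$, so (a) and (b) follow by induction.

For (c), let $u=\eta\sum_{k<t}\rho_k$. Summing the updates,

$$
\|W_t-W_0\|_F^2=\eta^2\sum_{k,l<t}\rho_k^\top G(W_k,W_l)\rho_l\le u^\top Hu+\xi M^2. \tag{11}
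$$

Unrolling (10) and using $\eta H=I-A$,

$$
Hu=(I-A^t)\rho_0+\eta\sum_{k<t}(I-A^{t-1-k})e_k.
$$

Each $I-A^j$ has norm at most one and commutes with $H$. Multiplying by $H^{-1/2}$ therefore gives

$$
\|H^{1/2}u\|\le\|H^{-1/2}\rho_0\|+\xi M/\sqrt\lambda\le\|H^{-1/2}\rho_0\|+M\sqrt\xi.
$$

Taking the square root of (11) proves (c). ∎

### C.3 Proof of Theorem 6.1

Set

$$
N=n+n_S,\qquad\lambda=\min\{\lambda_0,\lambda_S\},\qquad Q=\sqrt{6N/\delta},\qquad D=8QN^{3/2}/\lambda^2.
$$

We require $m\ge\big(15N^2D^3/(\kappa\delta)\big)^2$, which has the stated form.

**Two events.** The output $f(x,W^\circ)$ has mean zero and variance $\kappa^2/2$, so each squared residual at $W^\circ$ has mean at most $2$. By Markov's inequality, with probability at least $1-\delta/3$ the source and target residual vectors at $W^\circ$ both have norm at most $Q$.

By Lemma C.2, the variable

$$
\Xi=\xi(X_S)+\xi(X)+\mathbb E_{x\sim\mathcal D}\,p(x)+\frac1n\sum_{i=1}^np(x_i)
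$$

has mean at most $5N^2D/(\kappa\sqrt m)\le\delta/(3D^2)$. So $\Xi\le D^{-2}\le\lambda/2$ with probability at least $1-\delta/3$. Assume both events, and assume $H^\infty\succeq\lambda_0I$.

**The two phases.** Since $2Q\sqrt N/\lambda\le D/4$, Lemma C.3 applies to pretraining and gives $\|W(0)-W^\circ\|_{\rm row}\le2Q\sqrt N/\lambda$. By the Lipschitz property,

$$
\|\tilde y\|\le Q+\sqrt n\cdot2Q\sqrt N/\lambda\le3QN/\lambda.
$$

For fine-tuning, $M=2\|\tilde y\|/\lambda_0$ thus satisfies $\sqrt nM\le3D/4$, and the lemma applies again. Put $V=W(t)-W(0)$ and $b=\sqrt{\tilde y^\top(H^\infty)^{-1}\tilde y}$. Since $M\sqrt{\xi(X)}\le1$, for $t$ as in the theorem we obtain

$$
W(t)\in\mathcal B,\qquad\|V\|_{\rm row}\le D,\qquad\|V\|_F\le b+2,\qquad\hat R(W(t))\le\frac{\|\rho_t\|}{\sqrt n}\le\frac1{\sqrt n}.
$$

**The risk.** Let $F_V(x)=f(x,W(0))+\langle\phi_{W^\circ}(x),V\rangle$. By (9), only unstable neurons contribute to $f(x,W(t))-F_V(x)$, and each contributes at most $D/m$ in absolute value. Hence $|f(x,W(t))-F_V(x)|\le Dp(x)$, and

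$$
R(W(t))-\hat R(W(t))\le R(F_V)-\hat R(F_V)+D\Xi,\qquad D\Xi\le\frac1D\le\frac1{\sqrt n}.
$$

The maps $f(\cdot,W(0))$ and $\phi_{W^\circ}$ are independent of the target sample. Conditioning on the initialization alone, apply Theorem C.1 to each $k\in\{1,\dots,n\}$ with $\delta'=\delta/(3n)$. By a union bound, these $n$ conclusions and the two events above hold together with probability at least $1-\delta$.

If $b+2>n$, the right side of (4) exceeds one and there is nothing to prove. Otherwise take $k=\lceil b+2\rceil\le b+3$ to get

$$
R(W(t))\le\frac1{\sqrt n}+\frac1{\sqrt n}+\frac{2(b+3)}{\sqrt n}+\sqrt{\frac{\log(3n/\delta)}{2n}},
$$

which is (4). ∎
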